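\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{enumerate}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Decentralized Conformal Novelty Detection without Communication: A Sharp $\log K$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider $K$ agents that perform conformal novelty detection on heterogeneous data and must control the global false discovery rate (FDR) without communicating. The usual solution runs the Benjamini--Hochberg (BH) procedure at level $\alpha/K$ and needs on the order of $K$ novelties per agent. We show that the correct order is $\log K$, and we determine the constant. We construct a randomized local rule that controls the global FDR in finite samples for arbitrary novelties. Once an agent holds about $\log K$ nats of evidence, the rule recovers the rejections of local BH at the full level $\alpha$, up to a margin that does not depend on $K$. In a rare-novelty model with $s$ expected novelties per agent, there is an explicit constant $D$ such that the rule attains the power of the oracle threshold if $sD\ge(1+\varepsilon)\log K$. If $sD\le(1-\varepsilon)\log K$, every valid procedure without communication has vanishing power.
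\end{abstract}

\section{Introduction}

\noindent Conformal novelty detection compares each test point with a calibration sample of known nulls. Applying the Benjamini--Hochberg (BH) procedure~\cite{bh} to the resulting $p$-values controls the false discovery rate (FDR) in finite samples~\cite{bates,mary}, even when the score function is learned from the test data~\cite{marandon}.

When the data are spread over $K$ agents, the FDR of the combined discoveries can be controlled by exchanging $p$-values or counts~\cite{qute,fastlsu,forward,greedy}. Loh and Xiang~\cite{loh} bring this approach to conformal detection. They combine the exchange of quantized models with FastLSU~\cite{fastlsu}, an interactive implementation of global BH. For agents that cannot coordinate, their baseline is local BH at level $\alpha/K$, as in~\cite{forward}. Some correction is needed. Local BH at level $\alpha$ is asymptotically justified for a fixed number of large samples with enough signal~\cite{efron,large}, but it fails when many agents have no signal~\cite{greedy}.

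This leaves open how much of the loss at level $\alpha/K$ is caused by the absence of communication. High-probability bounds on the false discovery proportion (FDP)~\cite{kr,gazin,song}, combined with a union bound, already suggest that the cost can be logarithmic in $K$. However, they make every agent's FDP small, which is more than global FDR control requires. We are not aware of a lower bound over all procedures or of a procedure that attains one.

In this work, we give both. We propose a local rule with finite-sample global FDR control (Theorem~\ref{thm:fdr}). It pays for the size of the network once, through about $\log K$ nats of evidence, and then operates at nearly the full level $\alpha$ (Theorem~\ref{thm:path}). We prove that this payment is necessary, including its leading constant, so that power undergoes a sharp transition (Theorem~\ref{thm:sharp}). For well-separated novelties, step-up rules with deterministic critical values miss this threshold by a factor that can approach $1/\alpha$ (Lemma~\ref{lem:stepup}).

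Several ingredients have precedents. The leave-one-out argument is standard in conformal testing; see, e.g.,~\cite{marandon}. Starting from a small budget that rejections replenish is the idea of $\alpha$-investing~\cite{foster}. Randomization is used to limit selection bias in~\cite{tian} and to round $e$-values in~\cite{xu}. Our converse uses the posterior interpretation of the FDR~\cite{storey} and the criticality phenomenon of~\cite{chi}. The main new tool is a local inequality (Lemma~\ref{lem:budget}) that sums correctly over agents, together with a rule that satisfies it at the optimal exponential rate.

\section{Background}

\subsection{Problem Statement: Silent Novelty Detection}
There are $K\ge2$ agents. Agent $j$ has its own unknown null distribution $P_0^{(j)}$, and its novelties are arbitrary. It makes $R^{(j)}$ rejections, of which $V^{(j)}$ are false. For a fixed $\alpha\in(0,1)$, we require
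\begin{equation}\label{eq:fdr}
\mathrm{FDR}_{\mathrm{global}}=\E\left[\frac{\sum_j V^{(j)}}{\big(\sum_j R^{(j)}\big)\vee1}\right]\le\alpha .
\end{equation}

\begin{definition}[Silent and Valid Procedures]
A procedure is \emph{silent} if each agent's rejections depend only on its own calibration and test scores and on private random coins. The agents know $K$ and may use different rules. A procedure is \emph{valid} if~\eqref{eq:fdr} holds under all distributions satisfying Assumptions~\ref{as:exch}--\ref{as:score} below.
\end{definition}

\subsection{Notation}
Each agent has a training sample, $\ell$ calibration nulls and $m$ test points. In the finite-sample results, $\ell$ and $m$ may vary across agents. We drop the agent index when no confusion arises, and set
\[
\beta=\alpha(\ell+1)/m .
\]
The agent sorts its $\ell+m$ scores in decreasing order, breaking ties by independent uniform tags. Its \emph{pattern} $x\in\{0,1\}^{\ell+m}$ has $x_k=1$ if position $k$ holds a test point. Let $N_n=\sum_{k\le n}x_k$. A test point at position $n$ has conformal $p$-value $(1+n-N_n)/(\ell+1)$. Hence local BH at level $\alpha$ rejects the test points in the top $n$ positions for every $n$ with
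\begin{equation}\label{eq:bh}
\beta N_n-(n-N_n)\ge1 .
\end{equation}

Logarithms are natural, $a^+=a\vee0$ and $a^-=(-a)\vee0$. We write $\kl(p\|\theta)$ for the binary relative entropy and put $\kl_+(p\|\theta)=\kl(p\|\theta)\mathds{1}\{p>\theta\}$, which is continuous and convex in $p\in[0,1]$. Novelties are \emph{separated} if they score above every null of their agent.

\subsubsection*{Data Assumptions}
We use the following three conditions.

\smallskip
\begin{assumption}[Exchangeability]\label{as:exch}
At each agent, the calibration points and the null test points are exchangeable given the training sample and the novelties.
\end{assumption}
\smallskip

\begin{assumption}[Independence]\label{as:ind}
Different agents hold independent data.
\end{assumption}
\smallskip

\begin{assumption}[Symmetric Scores]\label{as:score}
The score functions depend on each agent's data only through its training sample and the unordered union of its calibration and test points.
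\end{assumption}
\smallskip

Assumption~\ref{as:score} covers fixed scores and local AdaDetect scores~\cite{marandon}. It also covers the composite scores of~\cite{loh}, quantized or not, without block-wise data splitting.

\subsubsection*{Rare-Novelty Model}
This model is used only to study power. Let $K\to\infty$, and let $s,m,\ell$ depend on $K$ with
\[
s\to\infty,\qquad s/m\to0,\qquad \ell/m\to\rho\in(0,\infty).
\]
All scores are independent. At agent $j$, calibration scores have law $P_0^{(j)}$. Each test point is a novelty with probability $s/m$, in which case its score has law $P_1^{(j)}$; otherwise it has law $P_0^{(j)}$. Both laws are atomless.

Let $\mu^{(j)}=(\ell+m-s)P_0^{(j)}+sP_1^{(j)}$, and replace a score $v$ by its rescaled expected rank $y=\mu^{(j)}((v,\infty))/s$. This map is one-to-one outside a $\mu^{(j)}$-null set, so we treat $y$ as the observation. On this scale the novelties have a probability density $\nu_K\le1$. We assume that $\nu_K$ is common to the agents and converges in $L^1(0,\infty)$ to a nonincreasing density $\nu$. A point at $y$ is then a test point with limiting probability
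\[
\eta(y)=\nu(y)+\frac{1-\nu(y)}{1+\rho}.
\]
Define the information constant
\begin{equation}\label{eq:D}
D=\int_0^\infty \kl_+\Big(\eta(y)\,\Big\|\,\frac1{1+\alpha\rho}\Big)\,dy .
\end{equation}
It is finite, and we assume $D>0$. Separated novelties correspond to $\nu=\mathds{1}_{[0,1]}$ and $D=\log(1+\alpha\rho)$. The \emph{power} of a procedure is its expected total number of true discoveries divided by $Ks$.

\subsection{Baselines}

\subsubsection{Baseline 1: Oracle Threshold}
Suppose that all test points with $y\le t$ are rejected. The limiting ratio of expected false rejections to expected rejections is at most $\alpha$ exactly when
\[
\Psi(t):=\int_0^t\{(1+\alpha\rho)\eta(y)-1\}\,dy\ge0 .
\]
The function $\Psi$ is concave, initially positive since $D>0$, and tends to $-\infty$. An oracle that knows the distributions uses its positive root $t^*$ and has limiting power
\[
\mathcal P^*=\int_0^{t^*}\nu(y)\,dy>0 .
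\]
With communication, this power is available however slowly $s$ grows. Global BH, and hence FastLSU, has limiting power at least $\mathcal P^*$ (Appendix~\ref{app:sharp}).

\subsubsection{Baseline 2: Level $\alpha/K$}
The zero-communication baseline of~\cite{loh} replaces $\beta$ by $\beta/K$ in~\eqref{eq:bh}. A nonempty local rejection set then has at least $K/\beta$ elements. If $s=o(K)$, such a set consists almost entirely of nulls. Since the local FDR is at most $\alpha/K$, the power tends to zero.

\subsubsection{Baseline 3: General Step-Up Rules}
If each agent ensures $\PP(\mathrm{FDP}>\gamma)\le\delta/K$ with $\gamma+\delta\le\alpha$, then~\eqref{eq:fdr} follows by a union bound. Simultaneous FDP bounds~\cite{kr,gazin,song} provide guarantees of this type. When the bound on the number of false discoveries is a deterministic function of the threshold, the resulting rule is a \emph{step-up rule}. That is, for fixed $\kappa_1\le\dots\le\kappa_m$, it rejects the $\max\{k:p_{(k)}\le\kappa_k\}$ smallest $p$-values. The next lemma, proved in Appendix~\ref{app:stepup}, applies to all such rules, however their validity is established.

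\smallskip
\begin{lemma}[Limit of Step-Up Rules]\label{lem:stepup}
Let $K\to\infty$, $s=o(m)$ and $\ell/m\to\rho$. Suppose that all agents use the same step-up rule and that the procedure is valid. If an agent with exactly $s$ separated novelties makes a rejection with probability bounded away from zero, then
\[
s\ge(1-o(1))\,\frac{\log K}{\alpha\log(1+\rho)} .
\]
\end{lemma}

\section{Methods}

An agent that starts rejecting at a hard threshold tends to cross it when its null test points score unusually high. Over many agents, this bias accumulates. We therefore let the probability of rejecting grow gradually with the number of high-scoring test points, at a rate for which the rejections pay for the bias.

Each agent cuts its sorted list, or an initial segment of it, into fixed consecutive \emph{cells} $I_1,I_2,\dots$ of lengths $L_i$. It also fixes weights $w_i>0$ with $\sum_iw_i\le1$. The \emph{default cells} are
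\[
I_i=\{(i-1)^3+1,\dots,i^3\},\qquad w_i=\frac1{i(i+1)},
\]
with the last cell truncated at $\ell+m$. Let $a_i$ and $z_i=L_i-a_i$ be the numbers of test and calibration points in cell $i$.

\subsection{Step 1: Cell-wise Evidence}
Set $u_i(0)=0$ and, for $0\le a<L_i$,
\begin{equation}\label{eq:rec}
(L_i-a)\,u_i(a+1)=\beta\big\{(a-1)^+u_i(a)+w_i\big\}.
\end{equation}
Write $u_i=u_i(a_i)$. Cell $i$ is \emph{strong} if $u_i\ge1$, and \emph{weak} otherwise. The agent's evidence and its \emph{gate probability} are
\[
W=\prod_i(u_i\vee1),\qquad G=\min\{1,W/K\}.
\]

\subsection{Step 2: Spending the Surplus}
Once $W\ge K$, further evidence no longer raises $G$, so the strong cells have error budget to spare. Define the \emph{balance} of cell $i$ by
\[
\sigma_i=\beta\big\{(a_i-1)^++w_i\big\}-z_i .
\]
Cell $i$ is \emph{covered} if
\begin{equation}\label{eq:cover}
W\ge K\quad\text{and}\quad L_i+\sum_{h<i}\sigma_h^-\le\sum_{h\text{ strong}}\sigma_h .
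\end{equation}
The condition charges cell $i$ its full length. Thus a weak cell's own content does not affect whether it is covered.

\subsection{Step 3: Randomized Rejection}
Let $q_i=1$ if cell $i$ is strong or covered, and $q_i=u_i$ otherwise. The agent draws private independent uniform variables $U_0,U_1,\dots$ on $(0,1)$. If $U_0>G$, it rejects nothing. Otherwise it rejects all test points in the cells with $U_i\le q_i$.

We call Steps 1--3 the \emph{gated rule}. After sorting, it takes $O(\ell+m)$ arithmetic operations.

\subsection{Theoretical Guarantees}
With $\beta$ held fixed, the gated rule is defined for every binary pattern $x$. Let $\mathcal R(x)$ be its random set of rejected positions and let $R(x)=|\mathcal R(x)|$. If $x_k=0$, let $x^k$ be the pattern obtained by changing $x_k$ to $1$. In the next lemma, $c$ stands for the unknown number of rejections made by the other agents, and $0/0=0$.

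\smallskip
\begin{lemma}[Local Budget Inequality]\label{lem:budget}
For the same coins, $\mathcal R(x)\subseteq\mathcal R(x^k)$. Moreover, for every pattern $x$ and every $c\ge0$,
\begin{equation}\label{eq:budget}
\sum_{k:x_k=0}\E\left[\frac{\mathds{1}\{k\in\mathcal R(x^k)\}}{R(x^k)+c}\right]
\le\beta\,\E\left[\frac{R(x)+1/K}{R(x)+1+c}\right],
\end{equation}
where the expectations are over the coins.
\end{lemma}
\smallskip

The proof is in Appendix~\ref{app:budget}. The right side credits the agent with its own rejections and a $1/K$ share of one extra rejection.

\smallskip
\begin{theorem}[Global FDR Control]\label{thm:fdr}
Under Assumptions~\ref{as:exch}--\ref{as:score}, if every agent uses the gated rule, with any fixed cells and weights, then $\mathrm{FDR}_{\mathrm{global}}\le\alpha$.
\end{theorem}
\smallskip

\begin{IEEEproof}
Fix a null test point $X$ of agent $j$, and regard the tie-breaking tags as part of the data. Let $\mathcal G$ be generated by the data and coins of the other agents, the training sample and other test points of agent $j$, and the unordered set formed by $X$ and the calibration points of agent $j$.

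By Assumption~\ref{as:score}, all score functions are $\mathcal G$-measurable. So are $c=\sum_{j'\ne j}R^{(j')}$ and the pattern $x$ obtained by relabeling $X$ as a calibration point. By Assumptions~\ref{as:exch} and~\ref{as:ind}, given $\mathcal G$, the position $k$ of $X$ is uniform over the $\ell+1$ zeros of $x$. The observed pattern is $x^k$. Writing $R_{\mathrm{tot}}=R^{(j)}+c$, Lemma~\ref{lem:budget} gives
\begin{align*}
\E\left[\frac{\mathds{1}\{X\text{ rejected}\}}{R_{\mathrm{tot}}\vee1}\,\Big|\,\mathcal G\right]
&\le\frac\alpha m\,\E\left[\frac{R(x)+1/K}{R(x)+1+c}\,\Big|\,\mathcal G\right]\\
&\le\frac\alpha m\,\E\left[\frac{R^{(j)}+1/K}{R_{\mathrm{tot}}+1}\,\Big|\,\mathcal G\right].
\end{align*}
The second step uses $R(x)\le R(x^k)=R^{(j)}$ and the monotonicity of $r\mapsto(r+1/K)/(r+1+c)$. Summing over the at most $m$ null test points of each agent yields
\[
\mathrm{FDR}_{\mathrm{global}}\le\alpha\,\E\left[\frac{\sum_j(R^{(j)}+1/K)}{R_{\mathrm{tot}}+1}\right]=\alpha .
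\]
\end{IEEEproof}
\smallskip

The next guarantee is deterministic and applies to each agent separately.

\smallskip
\begin{theorem}[Recovery of the Full Level]\label{thm:path}
Use the default cells and let $\theta=1/(1+\beta)$. There is a constant $C$, depending only on $\beta$ and bounded for $\beta$ in compact subsets of $(0,\infty)$, with the following property. Suppose that for some $d$,
\begin{equation}\label{eq:evid}
\sum_{i\le d}L_i\,\kl_+(a_i/L_i\,\|\,\theta)\ge\log K+Cd\log(d+1).
\end{equation}
Then, whatever the coins, the gated rule rejects all test points in the top $n$ positions for every $n$ with
\begin{equation}\label{eq:margin}
\beta N_n-(n-N_n)\ge Cn^{2/3}\sqrt{\log(n+1)} .
\end{equation}
\end{theorem}
\smallskip

Condition~\eqref{eq:margin} is the BH condition~\eqref{eq:bh} with an $o(n)$ margin, and $K$ enters only through~\eqref{eq:evid}. The proof is in Appendix~\ref{app:path}. Our main result, proved in Appendix~\ref{app:sharp}, shows that the leading term of~\eqref{eq:evid} cannot be improved.

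\smallskip
\begin{theorem}[Sharp Threshold for Silent Detection]\label{thm:sharp}
Consider the rare-novelty model and fix $\varepsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item If $sD\ge(1+\varepsilon)\log K$, the gated rule with default cells has power at least $\mathcal P^*-o(1)$.
\item If $sD\le(1-\varepsilon)\log K$, every valid silent procedure has power tending to zero.
\end{enumerate}
\end{theorem}
\smallskip

The rule in (i) does not know $s$ or $\nu$, while the procedures in (ii) may be tuned to both.

\smallskip
\begin{remark}
For separated novelties, $\mathcal P^*=1$ and the threshold is
\[
s=\frac{\log K}{\log(1+\alpha\rho)} .
\]
By Lemma~\ref{lem:stepup}, step-up rules need more novelties by a factor of at least $\log(1+\alpha\rho)/(\alpha\log(1+\rho))>1$. This factor is about $2.9$ for $\alpha=0.1$ and $\rho=10$, and it tends to $1/\alpha$ as $\rho\to\infty$.
\end{remark}
\smallskip

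\begin{remark}
Part (ii) requires the coins to be private. With a shared coin, the network could reject everything with probability $\alpha$. Theorem~\ref{thm:sharp} also takes the scores as given, so it does not measure the cost of learning them. Theorems~\ref{thm:fdr} and~\ref{thm:path} do apply to learned scores. In particular, they apply to the unsplit model exchange for which~\cite{loh} uses level $\alpha/K$.
\end{remark}

\section{Numerical Illustration}
We give an exact calculation for a single cell of length $L\ge2$ and weight $1$. If the cell contains only test points, then~\eqref{eq:closed} below gives
\[
u_1(L)=\frac{(1+\beta)^{L-1}-1}{L-1}.
\]
Thus $L$ separated novelties are all rejected with certainty once $u_1(L)\ge K$. Table~\ref{tab:q} lists the smallest such $L$ for $\alpha=0.1$ and $\ell+1=10m$, so that $\beta=1$. Baseline~2 needs $K$ separated novelties for the same guarantee, and it can never reject when $K>m$.

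\begin{table}[ht]
\centering
\caption{Separated Novelties Needed for Certain Detection ($\beta=1$)}
\label{tab:q}
\footnotesize
\begin{tabular}{l|ccccc}
\hline
\textbf{Agents ($K$)} & $10$ & $10^2$ & $10^3$ & $10^4$ & $10^6$\\
\hline
BH at level $\alpha/K$ & $10$ & $10^2$ & $10^3$ & $10^4$ & $10^6$\\
Gated rule, one cell & $7$ & $11$ & $15$ & $19$ & $26$\\
\hline
\end{tabular}
\end{table}

The cell length in the table is tuned to $K$. The default cells need no tuning, but their lower-order terms can be substantial, and we do not claim that they improve on Baseline~2 in small networks.

\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:stepup}}
\label{app:stepup}

\begin{IEEEproof}
Let $\delta>0$ be the lower bound on the rejection probability. Let $k_0=\min\{k:\kappa_k\ge1/(\ell+1)\}$, which exists because the rule sometimes rejects, and put $k_1=\min\{k_0,s\}$. Every nonempty local rejection set has at least $k_0$ elements. An agent with $k_1$ separated novelties rejects with probability at least $\delta$. This holds by assumption if $k_1=s$, and the probability is one if $k_1=k_0$.

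Fix $\alpha'\in(\alpha,1)$. Give every agent $a=\lfloor(1-\alpha')k_1\rfloor$ separated novelties and i.i.d.\ continuous null scores. The $k_1-a$ highest null scores of an agent all belong to test points with probability at least $((m-s)/(m+\ell))^{k_1-a}$. Given this event, the pattern has the same law as with $k_1$ separated novelties. Since $k_1-a\le\alpha's+1$, each agent rejects with probability
\[
p\ge\delta\Big(\frac{m-s}{m+\ell}\Big)^{\alpha's+1}.
\]
Every nonempty local rejection set has FDP at least $1-a/k_0\ge\alpha'$, and so does any union of such sets. Validity gives $\alpha\ge\alpha'\{1-(1-p)^K\}$, and hence $Kp\le-\log(1-\alpha/\alpha')$. Taking logarithms,
\[
\log K\le(\alpha's+1)\{\log(1+\rho)+o(1)\}+O(1).
\]
The claim follows by letting $K\to\infty$ and then $\alpha'\downarrow\alpha$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:budget}}
\label{app:budget}

\begin{IEEEproof}
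\emph{Monotonicity.} We have $u_i(1)>0=u_i(0)$. If $u_i(a)\ge u_i(a-1)$ and $a<L_i$, then
\[
u_i(a+1)=\frac{\beta\{(a-1)^+u_i(a)+w_i\}}{L_i-a}\ge\frac{\beta\{(a-2)^+u_i(a-1)+w_i\}}{L_i-a+1}=u_i(a).
\]
So $u_i(\cdot)$ is nondecreasing.

A strong cell has $a_i\ge1$, because $u_i(0)=0$. It also has $\sigma_i\ge0$. This is clear if $z_i=0$. Otherwise~\eqref{eq:rec} and $u_i\ge1$ give
\[
z_iu_i\le z_iu_i(a_i+1)=\beta\{(a_i-1)^+u_i+w_i\}\le\beta\{(a_i-1)^++w_i\}\,u_i .
\]

Changing a zero to a one can only increase each $u_i$, each $\sigma_i$ and the set of strong cells. Since strong cells have nonnegative balance, the right side of the second inequality in~\eqref{eq:cover} does not decrease, and its left side does not increase. Hence $W$, $G$ and all $q_i$ are nondecreasing in $x$. This proves $\mathcal R(x)\subseteq\mathcal R(x^k)$.

\smallskip
\emph{Reduction to cells.} Fix $x$ and $c$. All unprimed quantities refer to $x$. Put
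\[
\xi_i=\mathds{1}\{U_i\le q_i\},\qquad A=\sum_i\xi_ia_i,\qquad \phi(r)=\frac1{r+1+c},\qquad
\phi_i=\E\,\phi\Big(a_i+\sum_{h\ne i}\xi_ha_h\Big).
\]
Then $R(x)=A\,\mathds{1}\{U_0\le G\}$, and
\begin{equation}\label{eq:facts}
\E[\xi_i\phi(A)]=q_i\phi_i,\qquad \phi_i\le\E\phi(A),\qquad \phi_i=\E\phi(A)\ \text{ if }q_i=1 .
\end{equation}
For a cell with $z_i\ge1$, let $u_i'=u_i(a_i+1)$. Let $G_i'$ and $q_i'$ be the values of $G$ and $q_i$ after a zero of cell $i$ is changed to one. Terms with $z_i=0$ are read as zero below.

If $k\in I_i$ is rejected under $x^k$, monotonicity gives $R(x^k)\ge a_i+1+\sum_{h\ne i}\xi_ha_h$. The rejection of $k$ has probability $G_i'q_i'$ and depends only on $(U_0,U_i)$. Positions outside the cells are never rejected. So the left side of~\eqref{eq:budget} is at most $\sum_iz_iG_i'q_i'\phi_i$. We claim that
\begin{equation}\label{eq:claim}
\sum_iz_iG_i'q_i'\phi_i\le\beta G\sum_i\{(a_i-1)^+q_i+w_i\}\phi_i .
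\end{equation}

\emph{Case $W<K$.} No cell is covered, so $G=W/K$ and $q_i=u_i/(u_i\vee1)$. If $u_i'<1$, the change leaves $W$ unaltered, so $G_i'=G$ and $q_i'=u_i'$. If $u_i'\ge1$, then $q_i'=1$ and $G_i'\le Gu_i'/(u_i\vee1)$. In both cases~\eqref{eq:rec} gives
\[
z_iG_i'q_i'\le\frac{Gz_iu_i'}{u_i\vee1}=\frac{\beta G\{(a_i-1)^+u_i+w_i\}}{u_i\vee1}\le\beta G\{(a_i-1)^+q_i+w_i\}.
\]
Thus~\eqref{eq:claim} holds term by term.

\smallskip
\emph{Case $W\ge K$.} Now $G=G_i'=1$. Let $\mathcal A$ be the set of cells that are strong or covered.

Take $i\notin\mathcal A$, so that $q_i=u_i$. If cell $i$ stays weak after the change, then condition~\eqref{eq:cover} for cell $i$ is unaffected, and $q_i'=u_i'$. If it becomes strong, then $q_i'=1\le u_i'$. Either way,
\[
z_iq_i'\le z_iu_i'=\beta\{(a_i-1)^+q_i+w_i\}.
\]

For $i\in\mathcal A$, we have $q_i=q_i'=1$ and $\phi_i=\E\phi(A)$. The part of~\eqref{eq:claim} indexed by $\mathcal A$ is therefore equivalent to $\sum_{i\in\mathcal A}\sigma_i\ge0$. This is clear if no cell is covered. Otherwise let $i^*$ be the last covered cell. Since $\sigma_{i^*}^-\le L_{i^*}$, condition~\eqref{eq:cover} gives
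\[
\sum_{i\in\mathcal A}\sigma_i\ge\sum_{h\text{ strong}}\sigma_h-\sum_{h<i^*}\sigma_h^--L_{i^*}\ge0 .
\]
This proves~\eqref{eq:claim}.

\smallskip
\emph{Paying for the weights.} Since $(a_i-1)^+=a_i-\mathds{1}\{a_i\ge1\}$, the right side of~\eqref{eq:claim}, divided by $\beta$, equals
\[
G\sum_ia_iq_i\phi_i+G\Big(\sum_iw_i\phi_i-\sum_{i:a_i\ge1}q_i\phi_i\Big).
\]
By~\eqref{eq:facts}, the first term is $G\,\E[A\phi(A)]=\E[R(x)\phi(R(x))]$. Also,
\[
\sum_iw_i\phi_i\le\E\phi(A),\qquad
\sum_{i:a_i\ge1}q_i\phi_i=\E\Big[\phi(A)\sum_{i:a_i\ge1}\xi_i\Big]\ge\E\big[\phi(A)\mathds{1}\{A\ge1\}\big].
\]
So the second term is at most $G\,\PP(A=0)\phi(0)$. If $\PP(A=0)>0$, there is no strong cell, so $W=1$ and $G=1/K$. Since $A=0$ implies $R(x)=0$, the second term is always at most $\E[\phi(R(x))]/K$. Adding the two terms proves~\eqref{eq:budget}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:path}}
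\label{app:path}

\begin{IEEEproof}
The constants $C_1,C_2,\dots$ depend only on $\beta$ and are bounded on compact subsets of $(0,\infty)$.

\smallskip
\emph{Evidence in one cell.} Drop the cell index, and let $b(\cdot)$ be the mass function of $\mathrm{Bin}(L,\theta)$. Since $(1-\theta)/\theta=\beta$, we have $(L-a)\,b(a)=\beta(a+1)\,b(a+1)$. Induction in~\eqref{eq:rec}, starting from $u(2)=\beta w/(L-1)$, gives
\begin{equation}\label{eq:closed}
u(a)=\frac{w\sum_{k=1}^{a-1}k\,b(k)}{a(a-1)\,b(a)},\qquad 2\le a\le L .
\end{equation}

Suppose that $L\theta\ge1$ and $a\ge L\theta+2$. The mode $\lfloor(L+1)\theta\rfloor$ of $b$ lies in $[1,a-1]$ and has mass at least $1/(L+1)$. Also $b(a)\le\exp\{-L\,\kl(a/L\|\theta)\}$. Hence
\[
u(a)\ge w\,(L+1)^{-3}\exp\{L\,\kl_+(a/L\|\theta)\}.
\]
If instead $L\theta<1$ or $a<L\theta+2$, then $L\,\kl_+(a/L\|\theta)\le C_1$, because $\kl(p\|\theta)\le(p-\theta)^2/(\theta(1-\theta))$. The default cells have $L_i\le3i^2$ and $w_i=1/(i(i+1))$. So in all cases,
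\begin{equation}\label{eq:cell}
\log(u_i\vee1)\ge L_i\,\kl_+(a_i/L_i\|\theta)-C_2\log(i+1).
\end{equation}
Summing over $i\le d$ shows that~\eqref{eq:evid} with $C\ge C_2$ implies $W\ge K$, and hence $G=1$.

\smallskip
\emph{Coverage.} Note that $\beta a_h-z_h=(1+\beta)(a_h-L_h\theta)$ and $|\sigma_h-(\beta a_h-z_h)|\le\beta$. For a weak cell $h$, the left side of~\eqref{eq:cell} is zero. Pinsker's inequality then gives $(a_h-L_h\theta)^+\le\sqrt{C_2L_h\log(h+1)/2}$, so
\[
\sigma_h^+\le C_3\,h\sqrt{\log(h+1)} .
\]
Let $n$ satisfy~\eqref{eq:margin}, and let $I_i$ be the cell containing position $n$. Then $i\le\min\{n,2n^{1/3}\}$. Strong cells have nonnegative balance, so for every $i'\le i$,
\begin{align*}
\sum_{h\text{ strong}}\sigma_h-\sum_{h<i'}\sigma_h^--L_{i'}
&\ge\sum_{h<i}\sigma_h-\sum_{h<i,\ h\text{ weak}}\sigma_h^+-3i^2\\
&\ge\beta N_n-(n-N_n)-\beta L_i-\beta i-C_3\,i^2\sqrt{\log(i+1)}-3i^2\\
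&\ge\beta N_n-(n-N_n)-C_4\,n^{2/3}\sqrt{\log(n+1)} .
\end{align*}
This is nonnegative if $C\ge C_4$. Cells $1,\dots,i$ are then covered, and all their test points are rejected.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

Write
\[
\theta_\infty=\frac1{1+\alpha\rho},\qquad \eta_0=\frac{m-s}{\ell+m-s},\qquad \eta_K=\nu_K+(1-\nu_K)\eta_0 .
\]
On $[0,(\ell+m)/s]$, a test point has density $s\eta_K/m$ and a calibration point has density $s(1-\eta_K)/\ell$. These laws are the same at all agents. We have $\beta\to\alpha\rho$ and $\eta_0\to1/(1+\rho)$. Moreover $|\eta_K-\eta|\le|\nu_K-\nu|+o(1)$, uniformly in $y$.

\subsection{Achievability}

\begin{IEEEproof}[Proof of (i)]
Fix an agent and $t>0$. By Chebyshev's inequality, the numbers of points, of test points and of novelties with $y\le t$ are $st$, $s\int_0^t\eta$ and $s\int_0^t\nu$, each up to $o_P(s)$. If $n=st+o(s)$, the top $n$ points and the points with $y\le t$ form nested sets whose sizes differ by $o_P(s)$. Therefore
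\begin{equation}\label{eq:lln}
N_n=s\int_0^t\eta+o_P(s),\qquad \#\{\text{novelties in the top }n\}=s\int_0^t\nu+o_P(s).
\end{equation}

Fix $\delta>0$ with $D-\delta>D/(1+\varepsilon)$. The function $\eta$ is monotone, and $\{\eta>\theta_\infty\}$ is a bounded interval. So there are $0=t_0<\dots<t_p$ with
\[
\sum_{h=1}^p(t_h-t_{h-1})\,\kl_+(\bar\eta_h\|\theta_\infty)\ge D-\delta,
\]
where $\bar\eta_h$ is the average of $\eta$ over $[t_{h-1},t_h]$. Round each $st_h$ down to a perfect cube, which moves it by $O(s^{2/3})$, and let $d^3$ be the last of these cubes. Apply the convexity of $\kl_+$ within each of the $p$ resulting groups of cells, and then use~\eqref{eq:lln}. This gives
\[
\sum_{i\le d}L_i\,\kl_+(a_i/L_i\|\theta)\ge s(D-\delta)-o_P(s).
\]
Since $d\log(d+1)=o(s)$ and $\log K\le sD/(1+\varepsilon)$, condition~\eqref{eq:evid} holds with probability tending to one.

Now fix $t\in(0,t^*)$ and let $n=\lfloor st\rfloor$. By~\eqref{eq:lln},
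\[
\beta N_n-(n-N_n)=s\Psi(t)+o_P(s),\qquad \Psi(t)>0 .
\]
So~\eqref{eq:margin} also holds with probability tending to one. By Theorem~\ref{thm:path}, the agent makes at least $s\int_0^t\nu-o_P(s)$ true discoveries. This count is nonnegative and has the same law at every agent, so the limit inferior of the power is at least $\int_0^t\nu$. Let $t\uparrow t^*$.
\end{IEEEproof}

\smallskip
The same counts prove the statement about global BH in Baseline~1. Fix $t\in(0,t^*)$. Since $\Psi(t)>0$, we can choose $\zeta$ and $\gamma$ with $\int_0^t(1-\eta)<\zeta<\alpha\rho\gamma$ and $\gamma<\int_0^t\eta$. Put $p_0=s\zeta/(\ell+1)$. With probability tending to one, a given agent has at least $s\gamma$ test points with $y\le t$, and all of them have $p$-value at most $p_0$. By Markov's inequality, this holds at a fraction $1-o_P(1)$ of the agents. With probability tending to one, at least $Ks\zeta/\beta=Kmp_0/\alpha$ of the $p$-values are then at most $p_0$, and global BH rejects all of them. Its power is therefore at least $\int_0^t\nu-o(1)$, with no condition linking $s$ to $K$.

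\subsection{Converse}

\begin{IEEEproof}[Proof of (ii)]
We construct a second model $Q$ in which every test point is null with posterior probability above $\alpha$. Under $Q$, a typical agent can reject only with probability $O(1/K)$. We then show that the true model $P$ is too close to $Q$ for this probability to become non-negligible.

\smallskip
\emph{Choice of constants.} For $\alpha'\in(\alpha,1)$, put $\theta'=1/(1+\alpha'\rho)$ and $D'=\int\kl_+(\eta\|\theta')$. By dominated convergence, $D'\to D$ as $\alpha'\downarrow\alpha$. Fix $\alpha'$ with
\[
(1-\varepsilon)D'/D<1-\varepsilon/2 .
\]
Let $E_K=\{\eta_K>\theta'\}$. We have $\eta_K\le\nu_K+\eta_0$, $\int\nu_K=1$ and $\lim\eta_0<\theta'$. So $E_K$ has Lebesgue measure $O(1)$, and the same holds for $\{\eta>\theta'\}$. On the union of these two sets, $\int|\eta_K-\eta|\to0$. Since $\kl_+(\cdot\|\theta')$ is bounded and uniformly continuous on $[0,1]$,
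\begin{equation}\label{eq:Dconv}
\int\kl_+(\eta_K\|\theta')\to D' .
\end{equation}

\emph{The model $Q$.} Let $\tilde\eta=\min\{\eta_K,\theta'\}$ and $\Delta=s\int(\eta_K-\tilde\eta)$, so that $\Delta=O(s)=o(m)$. Under $Q$, all points are independent. At every agent, test and calibration points have the respective densities
\[
f=\frac{s\tilde\eta}{m-\Delta},\qquad f_0=\frac{s(1-\tilde\eta)}{\ell+\Delta}\qquad\text{on }[0,(\ell+m)/s].
\]
For large $K$ we have $\eta_0\le\tilde\eta\le\theta'$. With $\pi_0=1-s/m$, this gives
\[
\pi_0\le\frac f{f_0}=\frac{\tilde\eta}{1-\tilde\eta}\cdot\frac{\ell+\Delta}{m-\Delta}\le\frac{1+o(1)}{\alpha'} .
\]
By the left inequality, $f=\pi_0f_0+(1-\pi_0)f_1$ for some density $f_1$. So $Q$ is a mixture model with null density $f_0$ and novelty density $f_1$. Conditionally on which test points are null, it satisfies Assumptions~\ref{as:exch}--\ref{as:score}. A valid procedure therefore has global FDR at most $\alpha$ under $Q$.

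By the right inequality, given all scores and coins, each test point is null with probability $\pi_0f_0/f\ge\alpha''$ for large $K$, where $\alpha''=(\alpha+\alpha')/2$. Let $B_j=\{R^{(j)}\ge1\}$. These events are independent because the procedure is silent. Hence
\[
\alpha\ge\alpha''\,Q\Big(\bigcup_jB_j\Big)\ge\alpha''\Big(1-e^{-\sum_jQ(B_j)}\Big),
\]
that is,
\begin{equation}\label{eq:sumQ}
\sum_{j=1}^KQ(B_j)\le C_0:=-\log(1-\alpha/\alpha'').
\end{equation}

\emph{Change of measure.} The log-likelihood ratio of $P$ to $Q$ for the scores of one agent is
\[
\Lambda=\sum_{\text{test}}\log\frac{\eta_K(y)}{\tilde\eta(y)}+\sum_{\text{cal}}\log\frac{1-\eta_K(y)}{1-\tilde\eta(y)}
+m\log\Big(1-\frac\Delta m\Big)+\ell\log\Big(1+\frac\Delta\ell\Big).
\]
The last two terms sum to at most $-\Delta+\Delta=0$. Under $P$, the two sums have total mean $s\int\kl_+(\eta_K\|\theta')$, which is $sD'+o(s)$ by~\eqref{eq:Dconv}. Their total variance is at most
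\[
s\int_{E_K}\Big\{\eta_K\log^2\frac{\eta_K}{\theta'}+(1-\eta_K)\log^2\frac{1-\eta_K}{1-\theta'}\Big\}=O(s),
\]
because the integrand is bounded. Since $s\le(1-\varepsilon)(\log K)/D$, Chebyshev's inequality and the choice of $\alpha'$ give
\[
\delta_K:=P\big(\Lambda>(1-\varepsilon/2)\log K\big)\to0 .
\]
The event $B_j$ depends only on the scores and coins of agent $j$, so $P(B_j)\le K^{1-\varepsilon/2}Q(B_j)+\delta_K$. By~\eqref{eq:sumQ},
\[
\frac1K\sum_{j=1}^KP(B_j)\le C_0K^{-\varepsilon/2}+\delta_K\to0 .
\]

Finally, let $M_j\sim\mathrm{Bin}(m,s/m)$ be the number of novelties at agent $j$. The agent makes at most $M_j\mathds{1}_{B_j}\le s\mathds{1}_{B_j}+|M_j-s|$ true discoveries, and $\E|M_j-s|\le\sqrt s$. The power is therefore at most $K^{-1}\sum_jP(B_j)+s^{-1/2}$, which tends to zero.
\end{IEEEproof}

\end{document}
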